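\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\K}{\mathbb{K}}
\newcommand{\DI}{\mathit{DI}}
\DeclareMathOperator{\Part}{Part}
\newcommand{\el}[3]{\langle #1,#2\rangle_{#3}}

\begin{document}
\title{Interval-Dismantling for Modular Lattices and Tight Embeddings into Partition Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Interval-Dismantling for Modular Lattices}
\institute{}
\maketitle

\begin{abstract}
An interval of a finite lattice is dismantling if its complement is a complete sublattice.
We prove that a finite modular lattice can be dismantled by intervals onto each of its maximal chains if and only if none of its intervals is a projective plane, that is, if and only if it is 2-distributive.
It can then be dismantled onto every distributive complete sublattice.
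This class contains all finite modular lattices that have a cover-preserving embedding into a partition lattice, which Wild asked to characterize.
We show that deciding the existence of such an embedding is NP-complete, even for modular lattices that can be dismantled by single elements, and that no finite list of forbidden sublattices or intervals describes the embeddable ones.
\end{abstract}

\section{Introduction}

A finite lattice is called dismantlable if it can be taken apart by deleting one doubly irreducible element at a time~\cite{rival74}.
Kelly and Rival~\cite{kelly} showed that these are the lattices without crowns.
They also showed that a finite modular lattice is dismantlable exactly if it has breadth at most two, so the method already fails for the Boolean lattice with eight elements.

With the aim of shrinking concept lattices in Formal Concept Analysis (FCA), Felde and Koyda~\cite{felde} allowed a whole interval to be deleted in each step.
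They proved that this process ends in a unique sublattice, the DI-core.
They gave examples of a lattice in which no step is possible and of a sublattice that cannot be reached, but no counterpart to the theorems of Kelly and Rival.

Earlier results on maximal sublattices settle some cases.
The complement of a maximal sublattice is an interval in finite distributive lattices~\cite{chen,rival73}, and more generally in finite bounded homomorphic images of free lattices~\cite{adams}; see~\cite{adaricheva26} for recent work.
In these lattices every complete sublattice can therefore be reached.
A more restrictive procedure with a similar name splits a lattice recursively into an ideal and a filter~\cite{adaricheva18}.
None of this applies to a modular lattice that is not distributive.

Our first result is the counterpart of the Kelly--Rival theorem for modular lattices.
The right question has to involve sublattices.
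Classical dismantlability passes to sublattices~\cite{rival74}, whereas any lattice acquires a trivial DI-core when a new top and a new bottom are added.
We prove in Theorem~\ref{thm:main} that all sublattices of a finite modular lattice have a trivial DI-core if and only if no interval is a projective plane.
By a theorem of Huhn, this means that the lattice is 2-distributive.
Moreover, such a lattice can be dismantled onto any prescribed distributive complete sublattice.
The proof assigns a subset of the lattice to each midpoint of each diamond and shows that the minimal subsets of this kind are dismantling intervals.
This idea is modelled on the peripheral halfspaces of median graphs~\cite{mulder}.

Our second result concerns representations of these lattices.
Finite 2-distributive modular lattices have cover-preserving embeddings into subspace lattices over all sufficiently large fields~\cite{jonsson}, see also~\cite{herrmann}.
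Every finite lattice embeds into a finite partition lattice~\cite{pudlak}, and Wild~\cite{wild93} asked for which modular lattices this can be done so that covers are preserved.
He found necessary conditions, among them 2-distributivity, as well as stronger sufficient ones, and he later outlined a program for a full characterization~\cite{wild18}.
Since all candidates can be dismantled, one may hope to decide the question by putting the deleted parts back one after the other.
We show in Theorem~\ref{thm:np} that the problem is NP-complete even if all these parts are single elements.
Thus no characterization can be tested in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
Without any such assumption, we rule out characterizations by finitely many forbidden suborders, sublattices or intervals.

Section~\ref{sec:basics} fixes the notation and states the results that we quote.
Section~\ref{sec:modular} proves the dismantling theorem, and Section~\ref{sec:context} translates it to formal contexts.
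Section~\ref{sec:partition} treats partition lattices, and Section~\ref{sec:conclusion} concludes.

\section{Basics}\label{sec:basics}

We refer to~\cite{graetzer} for lattice theory and to~\cite{ganter} for FCA.
Apart from the subspace lattices of vector spaces, all lattices are finite.
We write $\bot$ and $\top$ for the bounds, $x\prec y$ for the covering relation, and $(x]$ and $[x)$ for the ideal and the filter of $x$.
A sublattice is \emph{complete} if it contains $\bot$ and $\top$.
An element $u$ is \emph{supremum-prime} if $u\le x\vee y$ implies $u\le x$ or $u\le y$.
\emph{Infimum-prime} elements are defined dually.

Following~\cite{felde}, an interval $[u,v]$ with $u\ne\bot$ and $v\ne\top$ is \emph{dismantling} for $L$ if $u$ is supremum-prime in $(v]$ and $v$ is infimum-prime in $[u)$.
The two primeness conditions say that $L\setminus[u,v]$ is closed under suprema and under infima, respectively.
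So an interval is dismantling if and only if its complement is a complete sublattice.
The family $\DI(L)$ consists of $L$ and all sublattices obtained from it by repeatedly removing an interval that is dismantling for the current lattice.
It has a least member, the \emph{DI-core}~\cite{felde}, which we call \emph{trivial} if it equals $\{\bot,\top\}$.
A lattice is \emph{dismantlable} in the classical sense if $\{\bot,\top\}$ can be reached using one-element intervals only.

In a modular lattice, $t\mapsto t\vee y$ is an isomorphism from $[x\wedge y,x]$ onto $[y,x\vee y]$, and all maximal chains have the same length.
Consequently, a sublattice of the same length is \emph{cover-preserving}: its covers are covers of the whole lattice.

The \emph{midpoints} of an interval $[p,q]$ of length two are its elements other than $p$ and $q$.
The interval is a \emph{square} if it has two midpoints and a \emph{diamond} if it has at least three.
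The diamond with three midpoints is denoted by $M_3$.
A modular lattice without diamonds is distributive~\cite{graetzer}.

By a \emph{plane} we mean the subspace lattice of a projective plane with at least three points on each line.
Equivalently, a plane is a directly indecomposable complemented modular lattice of length three~\cite{graetzer}.
A lattice is \emph{plane-free} if none of its intervals is a plane.
This property is self-dual.
A modular lattice is \emph{2-distributive} if it satisfies
\[
x\wedge(y_1\vee y_2\vee y_3)=\bigvee_{i<j}\bigl(x\wedge(y_i\vee y_j)\bigr).
\]

\begin{proposition}[Huhn \cite{huhn72,huhn76}]\label{prop:huhn}
A finite modular lattice is 2-distributive if and only if none of its sublattices is a plane.
\end{proposition}

The partitions of a finite set $V$, ordered by refinement, form the lattice $\Part(V)$.
A lattice embedding is \emph{tight} if it preserves covers and $\bot$.

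\section{Dismantling Modular Lattices}\label{sec:modular}

We begin with two elementary facts about diamonds.
Arguments of this kind are familiar from the study of 2-distributive lattices~\cite{herrmann,jonsson}.

\begin{lemma}\label{lem:plane}
A modular lattice is plane-free if and only if no two different diamonds with the same least element have a common midpoint.
In particular, cover-preserving sublattices of plane-free modular lattices are plane-free.
\end{lemma}
\begin{proof}
Any two lines of a plane give such a pair of diamonds.
Conversely, let $[r,s]$ and $[r,s']$ be such a pair.
Both $s$ and $s'$ cover the common midpoint, so $[r,s\vee s']$ has length three.
Its top is a supremum of atoms, so it is complemented.
If it were directly decomposable, it would be the product of a two-element chain and a lattice of length two, and at most one diamond would contain $r$.
Hence it is a plane.\qed
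\end{proof}

\begin{lemma}\label{lem:diamond}
Let $p\prec a$ in a modular lattice.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Suppose that $x,y\ge p$, that $a\not\le x$ and $a\not\le y$, and that $a\le x\vee y$.
Then there is a diamond with least element $r=x\wedge y$ whose midpoints include $r\vee a$ and an element of $(x]$.
\item Suppose that $x,y\le a$, that $x\not\le p$ and $y\not\le p$, and that $x\wedge y\le p$.
Then there is a diamond with greatest element $s=x\vee y$ that has $s\wedge p$ as a midpoint.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), put
\[
x_1=x\wedge(y\vee a),\qquad y_1=y\wedge(x\vee a),\qquad s=(x\vee a)\wedge(y\vee a).
\]
We have $x_1\wedge y=r$, and modularity gives $x_1\vee y=(x\vee y)\wedge(y\vee a)=y\vee a$.
Since $y\wedge a=p$, the element $y\vee a$ covers $y$, and so $r\prec x_1$.
Symmetrically, $r\prec y_1$.
Also $r\prec r\vee a$, because $r\wedge a=p$.
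These three upper covers of $r$ are different, since $x_1\wedge y_1=r$ and neither $x_1$ nor $y_1$ is above $a$.
Finally, $x_1\vee a=s=y_1\vee a$ by modularity.
Thus $[r,s]$ is the required diamond.
Part (ii) follows by duality.\qed
\end{proof}

Next, we locate each element of the lattice relative to a given diamond.

\begin{definition}
Let $D=[p,q]$ be a diamond in a modular lattice $L$.
The \emph{projection} onto $D$ is the map
\[
\pi_D\colon L\to D,\qquad \pi_D(x)=(x\vee p)\wedge q=(x\wedge q)\vee p .
\]
For a midpoint $a$ of $D$, the set $H(D,a)=\{x\in L\mid \pi_D(x)=a\}$ is a \emph{sector} of $D$.
A sector of $L$ is a sector of one of its diamonds.
\end{definition}

The projection is order-preserving and fixes $D$ pointwise.
So sectors are non-empty and convex.
For $x\in L$ and $d\in D$, modularity gives
\begin{equation}\label{eq:proj}
\pi_D(x\vee d)=\pi_D(x)\vee d\quad\text{and}\quad\pi_D(x\wedge d)=\pi_D(x)\wedge d .
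\end{equation}

The projection need not be a homomorphism, and a sector need not be an interval.
For instance, glue two copies $[\bot,e]$ and $[a,\top]$ of $M_3$ along a common edge $a\prec e$.
If $e,g,h$ are the midpoints of the upper copy, then $H([\bot,e],a)=\{a,g,h\}$.
However, the two outer fibres of the projection are intervals as long as there is no plane.

\begin{lemma}\label{lem:ideal}
Let $D=[p,q]$ be a diamond in a plane-free modular lattice $L$.
There are $w,z\in L$ such that, for all $x\in L$,
\[
\pi_D(x)=p\iff x\le w\qquad\text{and}\qquad\pi_D(x)=q\iff x\ge z .
\]
\end{lemma}
\begin{proof}
By duality it suffices to show that $\pi_D(x)=\pi_D(y)=p$ implies $\pi_D(x\vee y)=p$.
Passing to $x\vee p$ and $y\vee p$, we may assume $x\wedge q=y\wedge q=p$.

Suppose that $\pi_D(x\vee y)\ne p$.
Then $a\le x\vee y$ for some midpoint $a$ of $D$.
By Lemma~\ref{lem:diamond}(i), there is a diamond with least element $r=x\wedge y$ that has $r\vee a$ and some $x_1\le x$ as midpoints.
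As $r\wedge q=p$, the interval $[r,r\vee q]$ is isomorphic to $D$, so it is also a diamond with midpoint $r\vee a$.
It does not contain $x_1$, because $x\wedge(r\vee q)=r\vee(x\wedge q)=r$.
The two diamonds are therefore different, which contradicts Lemma~\ref{lem:plane}.\qed
\end{proof}

It follows that every sector can be removed, and that a distributive sublattice always leaves some sector untouched.

\begin{lemma}\label{lem:sector}
Let $L$, $D$, $w$ and $z$ be as in Lemma~\ref{lem:ideal}, and let $a$ be a midpoint of $D$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $L\setminus H(D,a)$ is a cover-preserving complete sublattice of $L$.
\item If $x\in H(D,a)$, then $x\wedge z\in H(D,a)$.
\item A distributive sublattice of $L$ meets at most two sectors of $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\pi=\pi_D$, and let $a'\ne a$ be another midpoint of $D$.

(i) If $\pi(x\vee y)=a$, then $\pi(x),\pi(y)\in\{p,a\}$.
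By Lemma~\ref{lem:ideal} they are not both $p$, so $x$ or $y$ lies in $H(D,a)$.
Hence the complement is closed under suprema, and dually under infima.
It contains every maximal chain of $L$ through $p$, $a'$ and $q$.
So it is complete and has the same length as $L$.

(ii) Put $k=z\wedge a'$.
By \eqref{eq:proj} we have $\pi(k)=a'$.
Thus $\pi(x\vee k)\ge a\vee a'=q$, which means $z\le x\vee k$.
Modularity gives
\[
z=(x\wedge z)\vee k\le(x\wedge z)\vee a' .
\]
Applying $\pi$ and \eqref{eq:proj}, we obtain $q\le\pi(x\wedge z)\vee a'$.
So $\pi(x\wedge z)\ne p$.
Since $\pi(x\wedge z)\le\pi(x)=a$, the claim follows.

(iii) Let $x_1,x_2,x_3$ lie in three different sectors of $D$.
Then $x_1\wedge x_2$ and $x_1\wedge x_3$ project to $p$, so $(x_1\wedge x_2)\vee(x_1\wedge x_3)\le w$.
On the other hand, $x_2\vee x_3$ projects to $q$, so $x_1\wedge(x_2\vee x_3)\ge x_1\wedge z$.
By (ii), the latter element is not below $w$.
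Thus the distributive law fails for $x_1,x_2,x_3$.\qed
\end{proof}

The main step is to show that we can always descend to a sector that is an interval.

\begin{lemma}\label{lem:nested}
In a plane-free modular lattice, a sector that is not an interval properly contains another sector.
\end{lemma}
\begin{proof}
Let $H=H(D,a)$ with $D=[p,q]$, and let $z$ be as in Lemma~\ref{lem:ideal}.
A convex sublattice is an interval, so $H$ is not a sublattice.
By duality we may assume that there are $x,y\in H$ with $x\wedge y\notin H$, that is, with $\pi_D(x\wedge y)=p$.
By \eqref{eq:proj} we may replace $x$ and $y$ by $x\wedge a$ and $y\wedge a$.
Then $x,y\le a$, neither of them is below $p$, and $x\wedge y\le p$.

Lemma~\ref{lem:diamond}(ii) provides a diamond $E=[r,s]$ with $s\le a$ that has $s\wedge p$ as a midpoint.
In particular, $r\le p$.
Let $b$ and $b'$ be two further midpoints of $E$.
The elements $b$, $b'$ and $s$ are below $a$ and not below $p$, so they belong to $H$.
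By Lemma~\ref{lem:sector}(ii), also $b'\wedge z\in H$.
Hence $b'\wedge z\not\le r$, and therefore
\begin{equation}\label{eq:z}
\pi_E(z)\ge(b'\wedge z)\vee r=b' .
\end{equation}

Now let $t\in H(E,b)$.
From $t\vee r\ge b$ and $r\le p$ we get $t\vee p\ge b\vee p=a$, so $\pi_D(t)\ge a$.
Since $b\not\ge b'$, inequality \eqref{eq:z} shows $t\not\ge z$, so $\pi_D(t)\ne q$.
Thus $t\in H$.
This proves $H(E,b)\subseteq H$, and the inclusion is proper because $s\in H\setminus H(E,b)$.\qed
\end{proof}

\begin{corollary}\label{cor:minimal}
In a plane-free modular lattice, every sector that is minimal with respect to inclusion is a dismantling interval.
\end{corollary}

For the converse direction we restrict a dismantling to a sublattice.
The argument is the one behind the uniqueness of the DI-core in~\cite{felde}.

\begin{lemma}\label{lem:restrict}
Let $L$ be a lattice, let $U\in\DI(L)$, and let $K$ be a sublattice of $L$ whose least and greatest elements lie in $U$.
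Then $U\cap K\in\DI(K)$.
\end{lemma}
\begin{proof}
Consider a step from $L'$ to $L'\setminus S$ on the way from $L$ to $U$.
The set $S\cap K$ is empty or a convex sublattice, and hence an interval, of $L'\cap K$.
Its complement $(L'\setminus S)\cap K$ is a sublattice that contains the bounds of $K$.
So the step either leaves $L'\cap K$ unchanged or removes a dismantling interval from it.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For a finite modular lattice $L$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every distributive complete sublattice of $L$ belongs to $\DI(L)$.
\item Every maximal chain of $L$ belongs to $\DI(L)$.
\item Every sublattice of $L$ has a trivial DI-core.
\item $L$ is 2-distributive.
\item No interval of $L$ is a plane.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c):
Given a sublattice $K$, choose a maximal chain $C$ of $L$ through the bounds of $K$.
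By Lemma~\ref{lem:restrict}, the chain $C\cap K$ belongs to $\DI(K)$.
Its inner elements can be removed one at a time.

(c)$\Rightarrow$(d):
Suppose that $[u,v]$ is dismantling for a plane.
Then $u$ is supremum-irreducible and $v$ is infimum-irreducible, so $u$ is a point on the line $v$.
But $v$ is the supremum of two other points, and so $u$ is not supremum-prime in $(v]$.
Hence every plane is its own DI-core.
By (c), no sublattice of $L$ is a plane, and Proposition~\ref{prop:huhn} applies.
The same proposition shows that (d) implies (e).

(e)$\Rightarrow$(a):
Let $U\ne L$ be a distributive complete sublattice.
By induction on $|L|$, it suffices to find a dismantling interval $S$ that is disjoint from $U$ and has a plane-free complement.

Suppose first that $L$ contains a diamond.
This diamond has at least three sectors, and by Lemma~\ref{lem:sector}(iii) one of them is disjoint from $U$.
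Let $S$ be a minimal sector contained in it.
Then $S$ is a dismantling interval by Corollary~\ref{cor:minimal}, and $L\setminus S$ is plane-free by Lemmas~\ref{lem:sector}(i) and~\ref{lem:plane}.

Otherwise $L$ is distributive, and we argue as in~\cite{rival73}.
There is a supremum-irreducible element $u\notin U$.
Let $\bar u$ be the least element of $U$ above $u$, and choose an infimum-irreducible $v$ with $u\le v$ and $\bar u\not\le v$.
Then $S=[u,v]$ is disjoint from $U$.
It is dismantling because irreducible elements of a distributive lattice are prime.
Its complement is distributive and therefore plane-free.\qed
\end{proof}

Since (d) passes to sublattices, no backtracking is needed in (a).
Removing arbitrary dismantling intervals that avoid $U$, for as long as there are any, always ends in $U$.
The theorem also restricts the DI-cores of all other modular lattices.

\begin{corollary}
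The DI-core of a finite modular lattice is trivial or has a plane as an interval.
\end{corollary}

Two examples show that the hypotheses of Theorem~\ref{thm:main} are needed.

\begin{example}
Distributivity cannot be dropped from (a).
Let $a_1,a_2,a_3$ be the midpoints of $M_3$, and let $L=M_3\times\{0,1\}$, which is plane-free.
The complement $U$ of $X=\{(a_2,0),(a_3,0),(\top,0)\}$ is a complete sublattice.
Together with any element of $X$ it generates $L$, as one sees by taking the supremum with $(a_1,0)$ and then the infima with $(a_2,1)$ and $(a_3,1)$.
Since $X$ is not an interval, $U\notin\DI(L)$.
\end{example}

\begin{example}
Modularity cannot be dropped either.
Take a 3-regular bipartite graph of girth at least eight, such as the Tutte--Coxeter graph.
Use its two colour classes as the atoms and coatoms of a lattice of length three, with the edges as covers.
As there is no cycle of length six, the supremum of any three elements is the supremum of two of them.
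So the 2-distributive identity holds.
Nevertheless there is no dismantling interval, by the argument given above for planes.
\end{example}

\section{Recognition in the Formal Context}\label{sec:context}

For a modular concept lattice, the conditions of Theorem~\ref{thm:main} can be checked without computing the concepts.
Recall that the object concepts of a reduced context $\K=(G,M,I)$ are exactly the supremum-irreducible concepts.
Further, $g\in A''$ holds if and only if the object concept of $g$ is below the supremum of the object concepts of $A\subseteq G$.

\begin{proposition}\label{prop:context}
Let $\K=(G,M,I)$ be a finite reduced context whose concept lattice $L$ is modular.
Then $L$ satisfies the conditions of Theorem~\ref{thm:main} if and only if
\[
\{g_1,g_2,g_3\}''=\{g_1,g_2\}''\cup\{g_1,g_3\}''\cup\{g_2,g_3\}''
\]
for all $g_1,g_2,g_3\in G$.
\end{proposition}
\begin{proof}
Let $L$ be 2-distributive, and let $x\le y_1\vee y_2\vee y_3$ be supremum-irreducible.
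Then $x$ is the supremum of the three elements $x\wedge(y_i\vee y_j)$, so it equals one of them.
This gives the stated equation.

Conversely, suppose that $[a,b]$ is a plane, and choose points $p_0,\dots,p_3$ in it with no three on a line.
For $i=1,2,3$, choose a supremum-irreducible $y_i\le p_i$ with $y_i\not\le a$, and put $y=y_1\vee y_2\vee y_3$.
Then $y\vee a=b$, so $(y\wedge p_0)\vee a=p_0$ by modularity.
Hence there is a supremum-irreducible $x\le y\wedge p_0$ with $x\not\le a$.
If $x\le y_i\vee y_j$, then $p_0=x\vee a\le p_i\vee p_j$, which is false.
So the equation fails for the objects that belong to $y_1,y_2,y_3$.\qed
\end{proof}

The test takes $O(|G|^3)$ closure computations.
Complete sublattices correspond to closed subrelations~\cite{ganter}.
So if the test succeeds, every closed subrelation with a distributive concept lattice is reached from $I$ through a sequence of closed subrelations, each obtained by removing one interval as in~\cite{felde}.

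\section{Tight Embeddings into Partition Lattices}\label{sec:partition}

We call a modular lattice \emph{embeddable} if it has a tight embedding into $\Part(V)$ for some finite set $V$.
An interval of length three in $\Part(V)$ has at most six atoms, whereas a plane has at least seven.
So every embeddable lattice satisfies the conditions of Theorem~\ref{thm:main}.

We use the following standard \emph{gluing}.
Let $V_1$ and $V_2$ have exactly one common point.
Given a partition of each set, unite the two blocks that contain this point.
This defines a tight embedding of $\Part(V_1)\times\Part(V_2)$ into $\Part(V_1\cup V_2)$.
An ideal of $\Part(V)$ is a product of partition lattices, to which gluing can be applied repeatedly.
It follows that a modular lattice of length $\ell$ is embeddable if and only if it is isomorphic to a sublattice of the partition lattice on $\ell+1$ points.
In particular, embeddability is in NP when the lattice is given by its order relation.

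For $x\le y$ in $\Part(V)$, a \emph{merged block} of $[x,y]$ is a block of $y$ that is not a block of $x$.
An interval of length one has one merged block.
An interval of length two is either a square with two merged blocks, or a copy of $M_3$ with one merged block, which is then a union of three blocks of $x$.

\begin{lemma}\label{lem:merged}
Let $[x,y]$ and $[x',y']$ be intervals of $\Part(V)$ with unique merged blocks $X$ and $X'$.
If $x'\le x$, $y'\le y$ and $y'\not\le x$, then $X'\subseteq X$.
\end{lemma}
\begin{proof}
Every block of $y'$ other than $X'$ is a block of $x'$, so it lies in a block of $x$.
As $y'\not\le x$, the set $X'$ lies in no block of $x$.
It does lie in a block of $y$, which must therefore be $X$.\qed
\end{proof}

Our lattices are built by reversing dismantling steps.
Call a square $[p,q]$ of a lattice $K$ \emph{isolated} if its midpoints are the only upper covers of $p$ and the only lower covers of $q$.
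To \emph{fill} it means to add a doubly irreducible element $d$ with $p\prec d\prec q$.
Such additions to modular lattices are studied in~\cite{kohonen}.

\begin{lemma}\label{lem:fill}
Let $K$ be a sublattice of $P$, and let $[p,q]$ be an isolated square of $K$.
Suppose that $[p,q]$ is a diamond in $P$, and let $d\notin K$ be one of its midpoints.
Then $K\cup\{d\}$ is a sublattice of $P$, and it arises from $K$ by filling $[p,q]$.
\end{lemma}
\begin{proof}
Let $x\in K$.
If $x\le p$, then $d\vee x=d$.
Otherwise $p\vee x$ is above one of the two midpoints in $K$, and so $d\vee x=q\vee x\in K$.
Dually, $d\wedge x$ equals $d$ if $x\ge q$, and $p\wedge x$ otherwise.\qed
\end{proof}

Let $a_1,a_2,a_3$ be the midpoints of $M_3$.
Let $B_N$ be the sublattice of $M_3^N$ that consists of the weakly decreasing sequences.
This is Schmidt's lattice $M_3[C]$ for a chain $C$ of length $N$~\cite{schmidt}.
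Its elements are
\[
\el{s}{t}{i}=(\underbrace{\top,\dots,\top}_{s},\underbrace{a_i,\dots,a_i}_{t-s},\bot,\dots,\bot),
\qquad 0\le s\le t\le N,\quad i\in\{1,2,3\}.
\]
We write $e_s$ for $\el{s}{s}{i}$, which does not depend on $i$.
The lattice $B_N$ has length $2N$, so it is cover-preserving in $M_3^N$.
Each $[e_{t-1},e_t]$ is a diamond with midpoints $\el{t-1}{t}{i}$.

\begin{definition}
For $1\le s<t\le N$ and $i\in\{1,2,3\}$, the interval
\[
Q_i(s,t)=\bigl[\el{s-1}{t-1}{i},\ \el{s}{t}{i}\bigr]
\]
is a \emph{cell} of $B_N$.
For a set $\Gamma$ of cells, $B_N(\Gamma)$ arises from $B_N$ by filling all cells in $\Gamma$.
\end{definition}

If $s<t$, every upper or lower cover of $\el{s}{t}{i}$ in $B_N$ is obtained by keeping $i$ and changing $s$ or $t$ by one.
Hence every cell is an isolated square.
Different cells have different least elements and different greatest elements, so filling some cells leaves the others isolated.

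\begin{lemma}\label{lem:B}
$B_N(\Gamma)$ is a dismantlable modular lattice with $O(N^2)$ elements.
For every field $F$, it has a tight embedding into the subspace lattice of $F^{2N}$.
\end{lemma}
\begin{proof}
The lattice $M_3^N$, and hence $B_N$, embeds tightly into this subspace lattice, in which every interval of length two is a diamond.
By Lemma~\ref{lem:fill}, the embedding extends to $B_N(\Gamma)$ one cell at a time.
In particular, $B_N(\Gamma)$ is modular.
The size bound is clear.

To dismantle it, first remove the added elements.
Then remove the elements $\el{s}{t}{i}$ with $s<t$ in order of decreasing $t-s$.
When its turn comes, $\el{s}{t}{i}$ has the unique upper cover $\el{s+1}{t}{i}$ and the unique lower cover $\el{s}{t-1}{i}$.
What remains is the chain $e_0<\dots<e_N$.\qed
\end{proof}

We encode the following variant of satisfiability in the choice of $\Gamma$.
A \emph{typed formula} consists of a set of variables, each of type $1$, $2$ or $3$, a set of clauses, each consisting of one variable of each type, and a set $Z$ of variables.
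A \emph{solution} is a truth assignment in which all variables in $Z$ are false and each clause has exactly one true variable.

\begin{lemma}\label{lem:sat}
It is NP-hard to decide whether a typed formula has a solution.
\end{lemma}
\begin{proof}
Given a family of three-element sets of variables, it is NP-hard to decide whether some assignment makes exactly one variable in each set true, see~\cite{schaefer} and~\cite[Problem LO4]{garey}.
Given such a family, let $Z=\{z_1,z_2,z_3\}$, where $z_i$ is a new variable of type $i$.
Replace each original variable $x$ by five variables $x_1,\dots,x_5$ of types $1,2,3,1,2$.
For $j=1,\dots,4$, form the clause that consists of $x_j$, $x_{j+1}$ and the member of $Z$ of the remaining type.
These clauses say precisely that the values of $x_1,\dots,x_5$ alternate.
So $x_1,x_3,x_5$ are equal, and they have three different types.
Finally, replace each given set $\{x,y,u\}$ by the clause $\{x_1,y_3,u_5\}$.\qed
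\end{proof}

Let $\Phi$ be a typed formula.
Number its clauses $1,\dots,c-1$ and its variables $c+1,\dots,N$, so that the index $c$ is used for neither.
Let $\Gamma_\Phi$ consist of the following cells:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $Q_i(c,t)$, for every variable $t$ of type $i$;
\item $Q_i(s,t)$, whenever $t$ is the variable of type $i$ in the clause $s$;
\item $Q_i(s,c)$, whenever the variable of type $i$ in the clause $s$ lies in $Z$.
\end{enumerate}
In a tight embedding, the diamond $[e_{c-1},e_c]$ merges three blocks.
The cells force the merged block of each clause into one of these three, and this choice selects the true variable of the clause.

\begin{lemma}\label{lem:only-if}
If $B_N(\Gamma_\Phi)$ is embeddable, then $\Phi$ has a solution.
\end{lemma}
\begin{proof}
Identify the lattice with its image in $\Part(V)$.
For $1\le t\le N$, let $W_t$ be the merged block of the diamond $[e_{t-1},e_t]$, and let $A_{t,i}$ be the merged block of the cover $\el{0}{t-1}{i}\prec\el{0}{t}{i}$.
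The set $W_c$ is a union of three blocks $X_1,X_2,X_3$ of $e_{c-1}$.
We number them so that $X_i$ and $W_c\setminus X_i$ are blocks of $\el{c-1}{c}{i}$.

A filled cell $Q_i(s,t)$ is a diamond, so it has a unique merged block.
By Lemma~\ref{lem:merged}, this block contains both $W_s$ and $A_{t,i}$.
Thus
\begin{equation}\label{eq:cell}
Q_i(s,t)\in\Gamma_\Phi\quad\Longrightarrow\quad W_s\cup A_{t,i}\text{ lies in one block of }\el{s}{t}{i}.
\end{equation}

Let $s$ be a clause, and let $t_i$ be its variable of type $i$.
By \eqref{eq:cell} for (C1) and (C2), both $W_c$ and $W_s$ lie in the block of $\el{c}{t_i}{i}$ that contains $A_{t_i,i}$.
Using this for $i=1$ and $i=2$, we see that they lie in one block of
\[
\el{c}{t_1}{1}\wedge\el{c}{t_2}{2}=e_c .
\]
So $W_s\subseteq W_c$.
Since $W_s$ is a block of $e_s\le e_{c-1}$, there is a unique $\chi(s)\in\{1,2,3\}$ with $W_s\subseteq X_{\chi(s)}$.

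Suppose that two clauses $s$ and $s'$ share a variable $t$ of type $i$.
By \eqref{eq:cell} for (C2), both $W_s$ and $W_{s'}$ lie in the block of $\el{c-1}{t}{i}$ that contains $A_{t,i}$.
They also lie in the block $W_c$ of $e_c$, and hence in one block of
\[
\el{c-1}{t}{i}\wedge e_c=\el{c-1}{c}{i} .
\]
Therefore $\chi(s)=i$ if and only if $\chi(s')=i$.

Declare a variable of type $i$ true if it occurs in a clause $s$ with $\chi(s)=i$.
By the previous paragraph, each clause $s$ then has exactly one true variable, namely the one of type $\chi(s)$.

It remains to consider a variable in $Z$ that has type $i$ and occurs in a clause $s$.
By \eqref{eq:cell} for (C3), the set $W_s\cup A_{c,i}$ lies in one block of $\el{c-1}{c}{i}$.
Lemma~\ref{lem:merged}, with $[x,y]=[e_{c-1},\el{c-1}{c}{i}]$, gives $A_{c,i}\subseteq W_c\setminus X_i$.
Hence $\chi(s)\ne i$, and so all variables in $Z$ are false.\qed
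\end{proof}

\begin{lemma}\label{lem:if}
If $\Phi$ has a solution, then $B_N(\Gamma_\Phi)$ is embeddable.
\end{lemma}
\begin{proof}
Fix a solution.
For each index $t\ne c$, choose $o_t\in\{1,2,3\}$ as follows.
For a clause, let $o_t$ be the type of its true variable.
For a variable of type $i$, let $o_t=i$ if it is true, and choose any $o_t\ne i$ if it is false.

Take three-element sets $V_t=\{v_t^1,v_t^2,v_t^3\}$ for $1\le t\le N$, with $v_c^i=i$.
For $t\ne c$, the set $V_t$ consists of $o_t$ and two points that lie in no other of these sets.
If $t$ is a variable of type $i$, we number its points so that $v_t^i\ne o_t$.
Identify the $t$-th factor of $M_3^N$ with $\Part(V_t)$, letting $a_i$ be the partition with blocks $\{v_t^i\}$ and $V_t\setminus\{v_t^i\}$.
Gluing the sets $V_t$ to $V_c$ one at a time gives a tight embedding of $M_3^N$, and hence of $B_N$, into $\Part(V)$ for $V=\bigcup_t V_t$.

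By Lemma~\ref{lem:fill}, it suffices to show that every $Q_i(s,t)\in\Gamma_\Phi$ spans a diamond in $\Part(V)$.
Let $x=\el{s-1}{t-1}{i}$.
The midpoint $\el{s}{t-1}{i}$ unites the two blocks of $x$ that meet $V_s$.
The midpoint $\el{s-1}{t}{i}$ unites the two blocks of $x$ that meet $V_t\setminus\{v_t^i\}$.
So the cell spans a diamond if some block of $x$ meets both $V_s$ and $V_t\setminus\{v_t^i\}$.

For a cell $Q_i(c,t)$ from (C1), both sets contain $o_t$.
For a cell $Q_i(s,c)$ from (C3), we have $o_s\ne i$, so both sets contain $o_s$.
For a cell $Q_i(s,t)$ from (C2), the first set contains $o_s$ and the second contains $o_t$.
If $t$ is true, then $o_s=o_t=i$.
If $t$ is false, then $o_s$ and $o_t$ lie in $V_c\setminus\{i\}$.
This set lies in one block of $x$, because the $c$-th coordinate of $x$ is $a_i$.\qed
\end{proof}

The lattice $B_N(\Gamma_\Phi)$ can be computed from $\Phi$ in polynomial time.
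Lemmas~\ref{lem:B} to~\ref{lem:if} therefore prove our second main result.

\begin{theorem}\label{thm:np}
It is NP-complete to decide whether a finite modular lattice, given by its order relation, has a tight embedding into a finite partition lattice.
The problem remains NP-hard for dismantlable modular lattices that embed tightly into a subspace lattice over every field.
\end{theorem}

In particular, it is NP-hard to compute the least size of a set $V$ such that a given finite modular lattice is isomorphic to a sublattice of $\Part(V)$.
The same construction has a consequence that does not depend on complexity theory.

\begin{corollary}\label{cor:forbidden}
For every $h$ there is a dismantlable modular lattice that is not embeddable, although any $h$ of its elements lie in an embeddable cover-preserving complete sublattice.
Hence no finite list of forbidden suborders, sublattices or intervals characterizes embeddability among finite modular lattices.
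\end{corollary}
\begin{proof}
Choose $k$ with $2k-1>h$.
Take variables $x_1,\dots,x_{2k}$ whose types run cyclically through $1,2,3$, together with $z_1,z_2,z_3$.
Link consecutive variables $x_j,x_{j+1}$ by a clause as in Lemma~\ref{lem:sat}, and put $Z=\{z_1,z_2,z_3,x_1,x_{2k}\}$.
The resulting formula $\Phi$ has no solution, since the values of the $x_j$ would have to alternate.
So $B_N(\Gamma_\Phi)$ is not embeddable.

Given $h$ elements, there is a clause $s$ such that none of them was added in a cell of the form $Q_i(s,t)$.
Let $\Gamma'$ arise from $\Gamma_\Phi$ by deleting all cells of this form.
Then the $h$ elements lie in the cover-preserving complete sublattice $B_N(\Gamma')$.
Without the clause $s$, the formula has a solution.
The proof of Lemma~\ref{lem:if}, with an arbitrary choice of $o_s$, now embeds $B_N(\Gamma')$.

For the last statement, let $h$ bound the sizes in a proposed list.
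A forbidden configuration in $B_N(\Gamma_\Phi)$ would also occur in one of the embeddable lattices $B_N(\Gamma')$.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finite modular lattices, passing from single elements to intervals replaces breadth two in the theorem of Kelly and Rival by 2-distributivity.
Projective planes are the only obstruction to dismantling all sublattices.
In their absence every distributive complete sublattice can be reached, and their absence can be tested on the reduced context in polynomial time.
It remains open to describe the non-distributive sublattices that can be reached, and to characterize the non-modular lattices all of whose sublattices have a trivial DI-core.

Dismantling does not make tight embeddings into partition lattices easy to find.
Their existence is NP-complete already for modular lattices that can be dismantled by single elements, and it cannot be expressed by finitely many forbidden sublattices or intervals.

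\end{document}
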